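\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathrm{WSM}}
\newcommand{\AW}{\mathrm{AWSM}}
\DeclareMathOperator{\dv}{div}

\title{Weighted Score Matching for Finite Point Processes\\
without the Divergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted score matching fits a point process without evaluating a normalizing
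constant. It rests on the main theorem of Cao, Zhang and Zhou (2025): the
weighted Fisher divergence, in joint or autoregressive form, differs by a
constant from an objective that can be estimated from data. Their proof combines
moment estimates, the divergence theorem for Sobolev functions on Lipschitz
domains, and a summation lemma for conditional densities.

We prove both forms by inserting one compactly supported function into the
definition of the weak derivative. None of the three ingredients is needed, and
the theorem extends to every bounded open set without the original moment
assumptions. Like the original proof, ours takes the expectation in the
estimable objective term by term. The original statements omit this condition,
and two examples show that they are false without it.
\end{abstract}

\section{Introduction}

A finite point process describes a random number of events in a bounded window.
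Its likelihood usually contains an integral with no closed form. Score matching
\citep{hyv05} avoids such integrals by comparing gradients of log-densities.
Integration by parts then turns this \emph{explicit} objective $\cL$, which
involves the unknown score, into an \emph{implicit} objective $\cJ$, which can be
estimated by a sample average. On a restricted domain the boundary term is
removed by a weight $h$ that vanishes on the boundary \citep{hyv07,yu19,liu22}.

Estimators for point processes based on integration by parts were studied by
\citet{bd13} and \citet{cm14}. \citet{cao24} introduced weighted score matching
(WSM) for temporal processes, together with an autoregressive version (AWSM) that
builds on \citet{meng20}. \citet{cao25} extended both to general finite
processes with Sobolev regularity. Their main theorem is the identity
\[
  \cL(\theta)=\cJ(\theta)+\mathrm{const},
\]
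stated as Theorem~10 for WSM and Theorem~14 for AWSM. Their consistency results
take this identity as an input and apply standard $M$-estimation theory.

The existing proof does its analysis at the boundary. Following \citet{liu22},
it produces a surface integral by the divergence theorem and then observes that
the integrand is zero. This requires a Lipschitz boundary and the theory of
traces. \citet{yu22} avoid boundary smoothness by integrating along coordinate
lines, but they use $C^2$ densities and coordinatewise weights, and the vanishing
of the endpoint terms is among their hypotheses. The recent treatments of
\citet{shetty26} and \citet{fan26} concern random vectors on convex and product
domains, respectively. None of these three covers the theorem of \citet{cao25}.

Our proof stays away from the boundary. If $f$ is the density of one point, with
the other relevant variables held fixed, then
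\begin{equation}\label{eq:test}
  w=\min(f,k)\,(h-1/k)^+
\end{equation}
\textbf{is a compactly supported $H^1$ function, so it is a valid test function
for the weak derivative of the model score.} Letting $k\to\infty$ gives the
identity for that point. Truncating $h$ near zero is a classical device: it is
how one shows that an $H^1$ function vanishing continuously on the boundary lies
in $H^1_0$ \citep[proof of Theorem~9.17]{brezis11}. Treating one point at a time
is also the plan of \citet{cao25}. What we add is that \eqref{eq:test} and
Tonelli's theorem suffice for the whole result.

Our contributions are as follows. \textbf{(1)} We derive the joint, temporal and
spatial identities from one short lemma. The complete proof occupies
Appendices~\ref{app:wsm} and~\ref{app:awsm}. \textbf{(2)} We remove the Lipschitz
condition on the domain and the moment assumptions on the scores and weights.
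\textbf{(3)} We correct an omission. Both original proofs exchange the
expectation in $\cJ$ with the sum over points, which the printed hypotheses do
not justify. We state this exchange as a hypothesis and show that neither theorem
holds without it. The counterexamples play no part in the proof.

\section{Preliminaries}

This section fixes the probabilistic setting and lists the facts about weak
derivatives that we use.

\subsection{Finite Point Processes}

Let $V\subset\R^d$ be bounded and open, and write $\E[Z;A]=\E[Z\one_A]$. A
regular finite point process on $V$ is a random tuple
$\X=(x_1,\dots,x_{N(\X)})$ whose law is given by symmetric Janossy densities
$j_N$ \citep{dvj03}. Thus, for $g\ge0$ and $1\le n\le N$,
\begin{equation}\label{eq:janossy}
  \E[g(\X);N(\X)=N]=\frac1{N!}\int_{V^{N-1}}\int_V g\,j_N\,dx_n\,dX_{-n},
\end{equation}
where $X_{-n}$ lists the points other than $x_n$.

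In the spatio-temporal case the window is $(0,T)\times S$, with $S$ bounded and
open. We label the points $(t_n,s_n)$ in time order and set $t_0=0$. Let
$\cH_{n-1}$ list the first $n-1$ points and let $\cH_{t_n}=(\cH_{n-1},t_n)$.
Denote the conditional densities of $t_n$ and $s_n$ by $p_n(\cdot\mid\cH_{n-1})$
and $f_n(\cdot\mid\cH_{t_n})$. The mass missing from $p_n$ is the conditional
probability that no $n$-th point occurs. By the definition of a conditional
density, for $g\ge0$,
\begin{align}
  \E[g(t_n,\cH_{n-1});N(\X)\ge n]
  &=\E\Big[\int_{t_{n-1}}^T g(t,\cH_{n-1})\,p_n(t\mid\cH_{n-1})\,dt;\,
     N(\X)\ge n-1\Big],\label{eq:time}\\
  \E[g(s_n,\cH_{t_n});N(\X)\ge n]
  &=\E\Big[\int_S g(s,\cH_{t_n})\,f_n(s\mid\cH_{t_n})\,ds;\,
     N(\X)\ge n\Big].\label{eq:space}
\end{align}
One may instead specify the process by the factorization
$j_N=(1-\int p_{N+1})\prod_{n\le N}p_nf_n$. This is the density of the outcome
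when points are drawn one after another from $p_nf_n$, so \eqref{eq:time} and
\eqref{eq:space} then hold by construction. The histories have Lebesgue
densities, so a property of almost every history holds almost surely.

\paragraph{Notation}
All integrands, including derivatives, are jointly measurable, as the objectives
presuppose. An integral \emph{exists} if the positive or the negative part of the
integrand has finite integral. By splitting $g$ into these parts,
\eqref{eq:janossy}--\eqref{eq:space} extend to every $g$ for which the left side
exists, and the inner integral then exists almost everywhere.

\begin{definition}[Termwise Expectation]\label{def:termwise}
Let $Z_1,Z_2,\dots$ be random variables, almost surely only finitely many of them
nonzero. We say that $\E\sum_iZ_i$ \emph{can be taken termwise} if each $\E Z_i$
exists and $\E\sum_iZ_i=\sum_i\E Z_i$ in $[-\infty,\infty]$.
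\end{definition}

By Tonelli's theorem this holds as soon as one of $\E\sum_iZ_i^+$ and
$\E\sum_iZ_i^-$ is finite.

\subsection{Weak Derivatives and Weighted Scores}

Let $U$ be a bounded open subset of a Euclidean space, and let $H^1(U)$ be the
space of functions that lie in $L^2(U)$ together with their weak first
derivatives. We use three textbook rules, none of which involves $\partial U$.
\begin{itemize}
\item[(R1)] If $u\in H^1(U)$, then $u^+\in H^1(U)$ and
  $\nabla u^+=\one_{\{u>0\}}\nabla u$ \citep[Lemma~7.6]{gt01}. In particular, if
  $u\ge0$, then $\nabla u=0$ a.e.\ on $\{u=0\}$.
\item[(R2)] The product of two bounded functions in $H^1(U)$ is in $H^1(U)$, and
  the product rule holds \citep[Proposition~9.4]{brezis11}.
\item[(R3)] If $v$ is a vector field with components in $H^1(U)$ and
  $w\in H^1(U)$ has compact support in $U$, then
  $\int_U(w\dv v+v\cdot\nabla w)=0$. For smooth $w$ this is the definition of the
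  weak derivative. The general case follows by mollifying $w$
  \citep[Lemma~9.5]{brezis11}.
\end{itemize}

\begin{definition}[Weight]
A \emph{weight} on $U$ is a function $h\ge0$ in $H^1(U)$ that is continuous on
$\overline U$ and zero on $\partial U$.
\end{definition}

The \emph{score} of a nonnegative $f\in H^1(U)$ is $\psi=\nabla f/f$, set to zero
where $f=0$. By (R1), $f\psi=\nabla f$ a.e. Given also a model score $v$ and a
weight $h$, define
\begin{equation}\label{eq:integrands}
  \ell=\tfrac12h\|\psi-v\|^2,\qquad
  q=\tfrac12h\|v\|^2+h\dv v+v\cdot\nabla h,\qquad
  c=\tfrac12h\|\psi\|^2 .
\end{equation}
Here $\dv v=\mathrm{Tr}(\nabla v)$. Note that $q$ does not involve the true
score, and $c$ does not involve the model.

\section{Weighted Score Matching for Janossy Densities}

In this section the true score is $\psi_n=\nabla_{x_n}\log j_N$, and
$\psi_{n,\theta}$ is its counterpart under a model with parameter $\theta$.

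\begin{assumption}[Regularity in One Point]\label{ass:wsm}
The function $h$ is a weight on $V$. For all $1\le n\le N$ and a.e.\ $X_{-n}$,
both $j_N(\cdot,X_{-n})$ and $\psi_{n,\theta}(\cdot,X_{-n})$ are in $H^1(V)$.
\end{assumption}

Let $\ell_n,q_n,c_n$ be the integrands \eqref{eq:integrands} in the variable
$x_n$, with $f=j_N$ and $v=\psi_{n,\theta}$. The explicit objective, the implicit
objective and the constant are
\[
  \cL^{\W}(\theta)=\E\sum_{n=1}^{N(\X)}\ell_n,\qquad
  \cJ^{\W}(\theta)=\E\sum_{n=1}^{N(\X)}q_n,\qquad
  C^{\W}=\E\sum_{n=1}^{N(\X)}c_n .
\]
The terms of $\cJ^{\W}$, in the sense of Definition~\ref{def:termwise}, are
$q_n\one_{\{N(\X)=N\}}$ for $N\ge1$ and $1\le n\le N$.

\subsection{Failure without Termwise Expectation}

The moment assumptions of \citet{cao25} bound the model score but not its
derivative. The terms of $\cJ^{\W}$ may therefore have no expectation even when
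their sum does.

\begin{example}\label{ex:wsm}
There is an exponential family on $V=(0,1)$, with the unit-rate Poisson process
as the truth, that satisfies every printed hypothesis of Theorem~10 of
\citet{cao25}, has finite objectives, and has
$\cJ^{\W}(\theta)=\cL^{\W}(\theta)-\theta/(2e)$. It is constructed in
Appendix~\ref{app:ex1}.
\end{example}

\subsection{The Weighted Identity}

Once the expectation can be taken termwise, Assumption~\ref{ass:wsm} is all the
regularity we need.

\begin{theorem}\label{thm:wsm}
Let $V$ be any bounded open set. Suppose that Assumption~\ref{ass:wsm} holds and
that the expectation in $\cJ^{\W}(\theta)$ can be taken termwise. Then
\[
  \cL^{\W}(\theta)=\cJ^{\W}(\theta)+C^{\W}
\]
whenever the right side is not of the form $-\infty+\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:wsm}. The form $-\infty+\infty$ never occurs
under the original assumptions, as we check in Section~\ref{sec:recover}.

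\section{Autoregressive Weighted Score Matching}

We now turn to spatio-temporal processes. The true scores are
$\partial_{t_n}\log p_n$ and $\nabla_{s_n}\log f_n$, and their model counterparts
are $\psi_{T,n,\theta}(t_n\mid\cH_{n-1})$ and
$\psi_{S,n,\theta}(s_n\mid\cH_{t_n})$.

\begin{assumption}[Regularity Given the History]\label{ass:awsm}
The following hold for every $n\ge1$.
\begin{itemize}
\item For a.e.\ $\cH_{n-1}$, the function $h_T(t_{n-1},\cdot)$ is a weight on
  $(t_{n-1},T)$, and $p_n(\cdot\mid\cH_{n-1})$ and
  $\psi_{T,n,\theta}(\cdot\mid\cH_{n-1})$ are in $H^1((t_{n-1},T))$.
\item The function $h_S$ is a weight on $S$, and for a.e.\ $\cH_{t_n}$ both
  $f_n(\cdot\mid\cH_{t_n})$ and $\psi_{S,n,\theta}(\cdot\mid\cH_{t_n})$ are in
  $H^1(S)$.
\end{itemize}
\end{assumption}

For $n=1$ the first condition refers to the single value $t_0=0$. The same
reading is needed in \citet{cao25}, whose objective differentiates
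$h_T(0,\cdot)$.

Let $\ell_{T,n},q_{T,n},c_{T,n}$ be the integrands \eqref{eq:integrands} in the
variable $t_n$, with $(f,v,h)=(p_n,\psi_{T,n,\theta},h_T)$. Let
$\ell_{S,n},q_{S,n},c_{S,n}$ be those in the variable $s_n$, with
$(f,v,h)=(f_n,\psi_{S,n,\theta},h_S)$. Set
\[
  \cJ^{\AW}(\theta)=\E\sum_{n=1}^{N(\X)}q_{T,n}+\E\sum_{n=1}^{N(\X)}q_{S,n},
\]
and define $\cL^{\AW}(\theta)$ and $C^{\AW}$ by replacing $q$ with $\ell$ and
$c$. The terms of the two expectations are $q_{T,n}\one_{\{N(\X)\ge n\}}$ and
$q_{S,n}\one_{\{N(\X)\ge n\}}$ for $n\ge1$.

\subsection{Failure without Termwise Expectation}

Here the identity can fail even if every term is bounded, because the number of
points may depend on the earlier terms.

\begin{example}\label{ex:awsm}
There is a model on $(0,T)\times(0,1)$ that satisfies every printed hypothesis of
Theorem~14 of \citet{cao25}, has finite objectives, and has
$\cJ^{\AW}(\theta)=\cL^{\AW}(\theta)+\theta$. It is constructed in
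Appendix~\ref{app:ex2}.
\end{example}

\subsection{The Autoregressive Weighted Identity}

\begin{theorem}\label{thm:awsm}
Let $S$ be any bounded open set. Suppose that Assumption~\ref{ass:awsm} holds and
that both expectations in $\cJ^{\AW}(\theta)$ can be taken termwise. Then
\[
  \cL^{\AW}(\theta)=\cJ^{\AW}(\theta)+C^{\AW}
\]
whenever the right side does not involve $-\infty+\infty$. The identity also
holds for the temporal and spatial parts separately.
\end{theorem}

The proof, in Appendix~\ref{app:awsm}, uses the same lemma as that of
Theorem~\ref{thm:wsm}.

\section{Comparison with the Original Theorem}

We first check that nothing has been lost from the original statements, and then
compare the proofs.

\subsection{Recovery of the Original Statements}\label{sec:recover}

Theorem~10 of \citet{cao25} assumes our Assumption~\ref{ass:wsm}. In addition it
takes $V$ to be Lipschitz, the Janossy densities to be $C^1$, $h$ to be positive
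a.e., and
\begin{equation}\label{eq:moments}
  \E\sum_{n=1}^{N(\X)}\Big[h(x_n)^2+\|\psi_{n,\theta}\|^4
    +(\psi_n\cdot\psi_{n,\theta})^2\Big]<\infty\quad\text{for all }\theta .
\end{equation}
Its proof ends by taking the expectation of
$\sum_n(q_n-\frac12h\|\psi_{n,\theta}\|^2)$ termwise. Under \eqref{eq:moments}
this is equivalent to our hypothesis on $\cJ^{\W}$.

The bracket in \eqref{eq:moments} dominates $|\ell_n-c_n|$. Hence, by
\eqref{eq:cross} below, $\cJ^{\W}(\theta)=\E\sum_n(\ell_n-c_n)$ is finite, and
Theorem~\ref{thm:wsm} applies. If the model contains the truth $\theta^*$, the
bracket at $\theta^*$ dominates $c_n$, so $C^{\W}$ is finite too. Then
$\cJ^{\W}(\theta)-\cJ^{\W}(\theta^*)=\cL^{\W}(\theta)$, which is what the
consistency theory of that paper requires. The same remarks, applied to the
temporal and spatial parts, recover its Theorem~14 from Theorem~\ref{thm:awsm}.

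\subsection{Discussion on the Two Proofs}

Three steps of the original argument disappear.
\begin{itemize}
\item \emph{The divergence theorem.} Its $H^1$ version rests on Lipschitz charts,
  surface measure, smooth approximation up to the boundary and the trace theorem.
  We use only the interior rules (R1)--(R3). Moreover, the original proof applies
  it to $h\psi_{n,\theta}$ without checking that this product is in $H^1$, which
  is not automatic for $d\ge2$. In \eqref{eq:test} both factors are bounded, so
  the question does not arise.
\item \emph{The moment estimates.} They serve to make the cross term integrable
  over the whole configuration space. We complete the square for one point, where
  the cross term is a bounded function times two $L^2$ functions. After that only
  $q$ and the nonnegative $\ell$ and $c$ are integrated.
\item \emph{The summation lemma.} The original autoregressive proof splits
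  according to the final number of points, integrates out all later points, and
  sums again. We condition on the past of the $n$-th point, so later points never
  enter.
\end{itemize}

\section{Conclusions}

The joint and autoregressive weighted score matching identities both follow from
testing the model score against a truncation of the product of density and
weight. They hold on any bounded open window, for densities, scores and weights
that are $H^1$ in one point at a time. The expectation in the implicit objective
must be taken termwise, and this condition should be checked in applications. It
holds, for instance, when $\E N(\X)<\infty$ and the weights, the model scores and
their first derivatives are uniformly bounded.

\appendix

\section{Proof of Theorem~\ref{thm:wsm}}\label{app:wsm}

\begin{lemma}[One-Point Identity]\label{lem:one}
Let $h$ be a weight on a bounded open set $U$, and let $f\ge0$ and the components
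of $v$ be in $H^1(U)$. If $\int_Ufq$ exists, then it exceeds $-\infty$ and
\[
  \int_Uf\ell=\int_Ufq+\int_Ufc .
\]
\end{lemma}

\begin{proof}
For $k\ge1$ put
\[
  f_k=\min(f,k)\,\one_{\{h>1/k\}},\qquad h_k=(h-1/k)^+\,\one_{\{f<k\}} .
\]
The function $w=\min(f,k)(h-1/k)^+=f_k\,(h-1/k)$ vanishes outside
$\{h\ge1/k\}$, which is a compact subset of $U$. Since $\min(f,k)=k-(k-f)^+$,
rules (R1) and (R2) give $w\in H^1(U)$ and $\nabla w=f_k\nabla h+h_k\nabla f$.
So (R3) can be written as
\[
  \int_Uf_kq=\frac12\int_Uf_kh\|v\|^2-\int_Uh_k\,v\cdot\nabla f
    +\frac1k\int_Uf_k\dv v ,
\]
where all four integrals are finite.

Let $k\to\infty$. We have $f_k\uparrow f$ on $\{h>0\}$, and $q=0$ a.e.\ on
$\{h=0\}$ by (R1). Monotone convergence therefore applies to $\int f_kq^+$,
$\int f_kq^-$ and $\int f_kh\|v\|^2$. Dominated convergence applies to the next
integral, because $0\le h_k\uparrow h$, $h$ is bounded and
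$v\cdot\nabla f\in L^1(U)$. The last term is at most
$\|f\|_{L^2}\|\dv v\|_{L^2}/k$ in absolute value. As $\nabla f=f\psi$, we obtain
\begin{equation}\label{eq:cross}
  \int_Ufq=\frac12\int_Ufh\|v\|^2-\int_Ufh\,v\cdot\psi=\int_Uf(\ell-c)>-\infty .
\end{equation}
Add $\int_Ufc$ to both sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wsm}]
Fix $1\le n\le N$. Since $\E[q_n;N(\X)=N]$ exists, so does
$\int_Vj_Nq_n\,dx_n$ for a.e.\ $X_{-n}$. Apply Lemma~\ref{lem:one} on $U=V$ with
$f=j_N(\cdot,X_{-n})$, and integrate over $X_{-n}$. By \eqref{eq:janossy},
\[
  \E[\ell_n;N(\X)=N]=\E[q_n;N(\X)=N]+\E[c_n;N(\X)=N].
\]
Now sum over $n$ and $N$, using Tonelli's theorem for $\ell_n,c_n\ge0$ and the
hypothesis for $q_n$. Neither step meets $-\infty+\infty$: either the $c$-terms
have a finite sum, or $\cJ^{\W}(\theta)$, and hence every $q$-term, exceeds
$-\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:awsm}}\label{app:awsm}

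\begin{proof}
Fix $n$. Since $\E[q_{T,n};N(\X)\ge n]$ exists, so does
$\int_{t_{n-1}}^Tp_nq_{T,n}\,dt_n$, almost surely on $\{N(\X)\ge n-1\}$. Apply
Lemma~\ref{lem:one} on $U=(t_{n-1},T)$ with $f=p_n(\cdot\mid\cH_{n-1})$, and take
the expectation over this event. By \eqref{eq:time},
\[
  \E[\ell_{T,n};N(\X)\ge n]=\E[q_{T,n};N(\X)\ge n]+\E[c_{T,n};N(\X)\ge n].
\]
With $U=S$, $f=f_n(\cdot\mid\cH_{t_n})$ and \eqref{eq:space}, we get the same
equation for $\ell_{S,n},q_{S,n},c_{S,n}$. Sum each over $n$ as in the previous
proof, and add the results.
\end{proof}

\section{Construction of the Examples}

In both examples $h$ is a smooth function on $[0,1]$ that is zero at the
endpoints, positive between them, and equal to $1$ on $I=[\frac14,\frac34]$. The
parameter ranges over $[-1,1]$ and $\theta^*=0$. The true scores vanish, the
model scores and weights are bounded, and $\E N(\X)<\infty$. Hence $\cL$ is
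finite and all the moment assumptions of \citet{cao25} hold.

\subsection{Construction of Example~\ref{ex:wsm}}\label{app:ex1}

We use a classical $C^1$ function that is harmonic outside a null set but not
across it; see \citet{carleson67} for this phenomenon. Let
$K\subset[\frac13,\frac23]$ be a scaled middle-thirds Cantor set, let $\mu$ be
the product of two copies of the Cantor probability measure on $K$, and put
\[
  u(x)=\frac1{2\pi}\int\log\|x-z\|\,\mu(dz),\qquad x\in\R^2 .
\]
Then $u$ is symmetric in $(x_1,x_2)$, it is smooth and harmonic outside $K^2$,
and $\Delta u=\mu$ in the sense of distributions.

Every disc of radius $3^{-m}$ has $\mu$-measure $O(4^{-m})$. Summing over annuli
gives
\[
  \int_{\|x-z\|\le3^{-m}}\|x-z\|^{-1}\mu(dz)=O\big((3/4)^m\big)
  \quad\text{uniformly in }x.
\]
Replacing $\|x-z\|$ by $(\|x-z\|^2+\varepsilon^2)^{1/2}$ in the definition of $u$
therefore gives smooth functions that converge to $u$ and whose gradients
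converge uniformly. Thus $u\in C^1(\R^2)$.

Let $j_{2,\theta}=e^{\theta u}/Z(\theta)$ and $j_{N,\theta}=1/Z(\theta)$ for
$N\ne2$, where $Z(\theta)$ is the normalizing constant. At $\theta=0$ this is the
unit-rate Poisson process and $Z(0)=e$. The model scores are
$\theta\,\partial_nu$ when $N=2$, and zero otherwise. If the other point lies
outside the null set $K$, then $\partial_nu$ is smooth in $x_n\in[0,1]$. So
Assumption~\ref{ass:wsm} holds.

When $N=2$ we have $q_1+q_2=\ell_1+\ell_2+\theta g$ a.e., where $g$ is the
divergence, computed outside $K^2$, of
$F=(h(x_1)\partial_1u,\,h(x_2)\partial_2u)$. Since $g=\Delta u=0$ on
$I^2\setminus K^2$, the function $g$ is bounded. Choose a smooth $\chi$ that is
supported in the interior of $I^2$ and equals $1$ near $K^2$. The field
$(1-\chi)F$ is smooth on $[0,1]^2$, and its $n$-th component vanishes when
$x_n\in\{0,1\}$. Integrating over the unit square,
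\[
  0=\int\dv\big((1-\chi)F\big)=\int g-\int\nabla\chi\cdot\nabla u
   =\int g+\int\chi\,d\mu=\int g+1 .
\]
By \eqref{eq:janossy},
$\cJ^{\W}(\theta)-\cL^{\W}(\theta)=\frac{\theta}{2e}\int g=-\theta/(2e)$.

\subsection{Construction of Example~\ref{ex:awsm}}\label{app:ex2}

This example encodes the gambler's doubling strategy. Take $S=(0,1)$, $h_S=h$ and
$h_T=(t_n-t_{n-1})(T-t_n)$. For an integer $b\ge0$, let
$v_b(s)=\mathrm{dist}\big(b(s-\frac14),\frac12\mathbb Z\big)$ on $I$ and $v_b=0$
elsewhere. This function is Lipschitz and takes values in $[0,\frac14]$. For
$b\ge1$ its slope is $b$, $-b$ and $0$ on sets of measure $\frac14$, $\frac14$
and $\frac12$. With the slope taken to be $0$ at corners, define the stakes
\[
  b_1=1,\qquad b_{n+1}=b_n-v_{b_n}'(s_n)\in\{0,b_n,2b_n\}.
\]
Each $b_n$ is a function of $\cH_{n-1}$, so we may define a model by
\[
  p_n(t\mid\cH_{n-1})=\frac{1+\one_{\{b_n>0\}}}{2(T-t_{n-1})},\qquad
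  f_{n,\theta}(s\mid\cH_{t_n})\propto\exp\Big(\theta\int_0^sv_{b_n}\Big).
\]
The temporal scores are zero and the spatial model score is $\theta v_{b_n}$, so
Assumption~\ref{ass:awsm} holds.

While the stake is positive the process continues, and each point sends the stake
to zero with probability bounded away from zero. After that the process stops
with probability $\frac12$ at each step. It is therefore finite for every
$\theta$, and $b_{N(\X)+1}=0$ almost surely. At $\theta^*=0$ the locations are
uniform and $\E N(\X)=4+1$.

Since $hv_b=v_b$, we have $q_{S,n}=\ell_{S,n}+\theta v_{b_n}'(s_n)$ a.e. The last
terms telescope:
\[
  \sum_{n=1}^{N(\X)}v_{b_n}'(s_n)=b_1-b_{N(\X)+1}=1\quad\text{a.s.}
\]
Hence $\cJ^{\AW}(\theta)=\cL^{\AW}(\theta)+\theta$. On the other hand,
$\E[v_{b_n}'(s_n);N(\X)\ge n]=0$ for every $n$. So the summation lemma in
Appendix~B.2 of \citet{cao25} also needs more than integrability of the sum.

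\end{document}
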